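# Without an Honest Majority, Additively Decodable Private Storage Reduces to Padding on Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to store compressible private data on $n$ nodes so that any $k$ nodes can evaluate linear functions of it by summing local results, while any $z$ nodes learn little. The known trade-offs between sparsity and privacy assume i.i.d. entries and entrywise encoders. We remove both assumptions. A *subspace pad* reveals an affine subspace containing the data and shares the position within it with perfect privacy. We prove that, for $k\le 2z$, every additively decodable scheme that stores $\sigma$ bits per node and leaks $\varepsilon$ bits can be replaced by a subspace pad that stores $O(\sigma+\varepsilon+\log n)$ bits per node and leaks $O(\varepsilon+1)$ bits. The data may have any distribution over a finite field. The constants are large, but depend only on the characteristic. If $z/k$ is close enough to one, the leakage is at most $(1+\eta)\varepsilon+O(1)$, with constants that also depend on $\eta>0$. The reduction fails for $k>2z$. The main tool is an inverse theorem for dependent random vectors with a constant sum, which is uniform in the number of summands.

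## I. Introduction

Machine learning data is usually far more compressible than its dimensions suggest. Its matrices may be sparse, have low rank, or lie on one of a few small subspaces, as in models for face recognition [1]. When such data is entrusted to external nodes, one wants small storage, privacy, and the ability to compute linear functions without reassembling the data. Any two of these are easy to obtain. Classical secret sharing [2], [3] of the raw data gives up the first, storing compressed data in the clear gives up the second, and sharing compressed data gives up the third.

Our goal is to find out for which data all three can be had together. One method is obvious. If the data $A$ lies in a small subspace, draw $R$ uniformly from that subspace and store $R$ and $A+R$. If $A$ lies on one of several affine subspaces, first tell the nodes which one. We call this a *subspace pad*. The question is whether any scheme does substantially better.

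Secret sharing with sparse shares was introduced in [4]. Xhemrishi, Egger and Bitar [5] minimized the leakage of two sparse shares over a family of entrywise pads, for a matrix with i.i.d. entries. They regarded that distribution as a first step, and asked for schemes with better rate and straggler tolerance. The works [6], [7] extend the analysis to many shares with threshold two. In [7], collusion is treated in a model with two clusters, and random permutations are proposed for correlated entries. Chou and Kliewer [8] trade storage against leakage when no computation is required. Decoding by a sum of local results is the model of function secret sharing [9]. There, an honest majority allows short and private shares of a unit vector [10].

In this work, we allow an arbitrary distribution of the data, arbitrary encoders and local computations, stragglers, and collusion. We assume additive decoding and $k\le2z$, which means that the $k$ decoding nodes need not contain an honest majority. We show that a rate-distortion function, which measures how well affine subspaces cover the data, governs the trade-off. Every scheme with storage $\sigma$ and leakage $\varepsilon$ can be replaced by a subspace pad with storage $O(\sigma+\varepsilon+\log n)$ and leakage $O(\varepsilon+1)$. The constants depend only on the characteristic of the field. As $z/k\to1$, the factor in front of $\varepsilon$ in the leakage can be made to tend to one, at the price of larger constants elsewhere.

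The difficulty is to find subspaces inside a scheme whose encoder has no algebraic structure. We use the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [11], [12]. It compares random variables of similar entropy, whereas a share can have far more entropy than the data. Asymmetric Balog–Szemerédi–Gowers theorems address this situation, but the classical one [13, Theorem 2.35] and the recent one in [14] have losses that grow with the larger set. We prove an entropic inverse theorem without such a loss. One of its steps is a one-sided form, in every characteristic, of a theorem that Cohen and Zakharov [15] proved over $\mathbb F_2$; see also [16].

Section II gives the model and the two results that we quote. Section III proves the lower bound on the leakage. Section IV constructs the matching schemes and evaluates them on two sources. Section V concludes.

## II. Preliminaries

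*Notation:* Random variables take finitely many values, and logarithms are binary. We write $[m]=\{1,\dots,m\}$ and $X_{\mathcal I}=(X_i)_{i\in\mathcal I}$. The conditional total correlation is
$$\mathrm T(X_{[m]}|W)=\sum_i H(X_i|W)-H(X_{[m]}|W).$$
Throughout, $p$ is a prime and $G$ is a finite vector space over $\mathbb F_p$. All subspaces are $\mathbb F_p$-subspaces. A *flat* is a coset of a subspace, which is called its direction. We write $X/V$ for the image of $X$ in $G/V$.

*System model:* The data is a random matrix $A$ with $N$ entries in $\mathbb F_q$, where $q$ is a power of $p$. We view it as an element of $G=\mathbb F_q^N$. Its distribution is known and arbitrary. Let $1\le z<k\le n$.

**Definition 1** (Additively decodable scheme). An $(n,k,z)$ *scheme* consists of shares $X_1,\dots,X_n$, jointly distributed with $A$, such that for every set $\mathcal K$ of $k$ nodes there are maps $f_{\mathcal K,i}$ with
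$$A=\sum_{i\in\mathcal K}f_{\mathcal K,i}(X_i).$$
Its *storage* is $\sigma=\max_iH(X_i)$, and its *leakage* is $\varepsilon=\max_{|\mathcal Z|=z}I(A;X_{\mathcal Z})$.

To evaluate a linear function of $A$, each node applies it to $f_{\mathcal K,i}(X_i)$ and the results are added. The maps $f_{\mathcal K,i}$ need not be linear. The definition includes every scheme with a linear decoder, such as that of [5]. Measuring storage by entropy accounts for sparse formats and every other lossless compression of the shares.

**Definition 2** (Covering function). A *cover* of a $G$-valued variable $X$ is a random flat $\Phi$, jointly distributed with $X$, such that $X\in\Phi$ almost surely. For $D\ge0$ and $0<\lambda\le1$, set
$$\mathrm L_X(D)=\min\{I(X;\Phi):\ \mathbb E\log|\Phi|\le D\},$$
$$\mathrm R_\lambda(X)=\min\{I(X;\Phi)+\lambda\,\mathbb E\log|\Phi|\},$$
where the minima are over covers. We write $\mathrm R_\lambda(X|W)$ for the average of $\mathrm R_\lambda$ over the conditional laws of $X$ given $W$.

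**Remark 1.** Computing $\mathrm L_A(D)$ is a convex problem that involves no shares and no nodes. It asks how much must be revealed about $A$ to confine it to a flat whose points have $D$-bit descriptions on average.

For independent copies $X',Y'$ of $X,Y$, let $d[X;Y]=H(X'-Y')-\frac12H(X)-\frac12H(Y)$. Let $U_V$ be uniform on $V$. We use two published results.

**Theorem A** ([12, Theorem 1.3]). *There is a constant $c_p$, depending only on $p$, such that for all $G$-valued $X,Y$, some subspace $V$ satisfies $d[X;U_V]\le c_p\,d[X;Y]$.*

**Theorem B** ([17, Theorem 1]). *Every pair $(X,Y)$ can be realized with $Y$ a function of $(X,U)$, where $U$ is independent of $X$ and*
$$H(Y|U)\le I(X;Y)+\log(I(X;Y)+1)+4.$$

## III. Minimizing Leakage for Fixed Storage

A scheme with small storage and leakage produces many weakly dependent copies of $A$ whose sum is known. Our main task is to extract a good cover of $A$ from them. This is Theorem 1, which needs three lemmas.

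### A. Weakly dependent variables with small sums

**Lemma 1.**

(a) *$\mathrm R_\lambda(X)$ is translation invariant, nondecreasing in $\lambda$, and at most $H(X)$.*

(b) *$\mathrm R_\lambda(X|W)\le\mathrm R_\lambda(X)$.*

(c) *If $W$ determines a subspace $V$, then*
$$\mathrm R_\lambda(X)\le I(X;W)+\lambda\,\mathbb E\log|V|+\mathrm R_\lambda(X/V\,|\,W).$$

(d) *If $X,Y$ are independent and $V$ is fixed, then*
$$H(X+Y)\ge H((X+Y)/V)+H(X\,|\,X/V).$$

*Proof.* The bound in (a) comes from $\Phi=\{X\}$, and the rest of (a) is immediate. For (b), generate an optimal cover from $X$ alone, so that $I(X;\Phi|W)\le I(X;\Phi)$. For (c), lift optimal covers of $X/V$ given $W$ to $G$ and use the chain rule. For (d), condition $H(X+Y\,|\,(X+Y)/V)$ further on $Y$. ∎

**Lemma 2.** *There is $\kappa=\kappa(p)\ge1$ with the following property. Let $t\ge1$ be an integer and $r=2^t$. Suppose that $H(\sum_{i\in\mathcal I}U_i\,|\,W)\le M$ for all $\mathcal I\subseteq[r]$. Then*
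$$\min_i\mathrm R_\lambda(U_i|W)\le\kappa\big(M/t+\mathrm T(U_{[r]}|W)\big)+\lambda M.$$

*Proof.* We have $2d[X;U_V]=2H(X/V)+\log|V|-H(X)$ and $H(X)\le H(X/V)+\log|V|$. Hence $H(X/V)\le2d[X;U_V]$ and $\log|V|\le H(X)+2d[X;U_V]$. Using the cover $X+V$ in Theorem A gives
$$\mathrm R_\lambda(X)\le4c_p\,d[X;Y]+\lambda H(X).\tag{1}$$

Now let $P,Q$ be arbitrarily dependent, let $Z=P+Q$, and put
$$\beta=3I(P;Q)+2H(Z)-H(P)-H(Q)=I(P;Q)+I(P;Z)+I(Q;Z).$$
We recall the entropic Balog–Szemerédi–Gowers argument of [11], [18]. Let $(P_1,Q_1)$ and $(P_2,Q_2)$ be conditionally independent copies of $(P,Q)$ given $Z$. Since $P_1-Q_2=P_2-Q_1$, submodularity gives
$$H(P_1-Q_2)\le H(P_1,Q_2)+H(P_2,Q_1)-H(P_1,Q_1,P_2,Q_2)\le2I(P;Q)+H(Z).$$
Also, $H(P|Z)=H(Q|Z)=H(P,Q)-H(Z)$. So the conditional laws of $P$ and $Q$ given $Z$ have average distance $d$ at most $\beta$. By (1) and Lemma 1(c),
$$\mathrm R_\lambda(P)\le(4c_p+1)\beta+\lambda H(P).\tag{2}$$

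For $0\le j\le t$, average $H(\sum_{i\in\mathcal I}U_i|W)$ over the dyadic intervals $\mathcal I\subseteq[r]$ of length $2^j$. These averages lie in $[0,M]$, so one of their $t$ increments is at most $M/t$. Thus some two sibling intervals have sums $P,Q$ with
$$2H(P+Q|W)-H(P|W)-H(Q|W)\le2M/t.$$
Write $\mathrm T=\mathrm T(U_{[r]}|W)$. Since $I(P;Q|W)\le\mathrm T$, applying (2) given $W$ yields
$$\mathrm R_\lambda(P|W)\le(4c_p+1)(3\mathrm T+2M/t)+\lambda M.$$
Let $U_i$ be a summand of $P$, and let $U'$ list the other summands. By Lemma 1,
$$\mathrm R_\lambda(U_i|W)\le I(U_i;U'|W)+\mathrm R_\lambda(P|W,U')\le\mathrm T+\mathrm R_\lambda(P|W).$$
Take $\kappa=12c_p+4$. ∎

### B. Sums of independent variables

The next lemma attaches to $X$ one subspace that accounts for the entropy lost when $X$ is added to any independent variable. For $p=2$, the intermediate statement (5) is due to Cohen and Zakharov [15]. As in [11], [15], the proof uses sums and fibres, which are the polarization transforms of [19].

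**Lemma 3.** *For every $\eta>0$ there is $K=K(p,\eta)$ such that every $G$-valued $X$ has a subspace $V_X$ with $\log|V_X|\le K\,H(X)$ and*
$$H(X+Y)\ge H(X)+H(Y/V_X)-\eta\,(H(X)+H(Y))$$
*for all $Y$ independent of $X$.*

*Proof.* Consider pairs $\xi=(X,W)$, with $X$ in any $G$, and put $h(\xi)=H(X|W)$. From independent copies $(X_i,W_i)$, form
$$\xi^+=(X_1+X_2,\ (W_1,W_2)),\qquad\xi^-=(X_1,\ (W_1,W_2,X_1+X_2)).$$
For a word $w$ in $+$ and $-$, applied from left to right, write $h_w=h(\xi^w)$. Then
$$h_{w+}+h_{w-}=2h_w,\qquad h_{w+-}\ge h_{w-+}.\tag{3}$$
The equality is the chain rule. The inequality holds because $(X_1+X_3,X_2+X_4)$ determines $X_1+X_2+X_3+X_4$, and so leaves at most as much uncertainty about $X_1+X_2$.

Let $\Sigma_j=X_1+\dots+X_j$. Call $\xi$ *$\nu$-rigid* if, for all $j\le\nu$ and all subspaces $V$,
$$H(\Sigma_j\,|\,\Sigma_j/V,\ W_{[j]})\le\nu^{-1}\log|V|.$$
If $\xi$ is $2\nu$-rigid, then $\xi^+$ and $\xi^-$ are $\nu$-rigid. Let $\rho_\nu\in[0,1]$ be the least number such that $h(\xi^-)\le\rho_\nu h(\xi)$ for all $\nu$-rigid pairs. This sequence is nonincreasing. Let $\rho$ be its limit.

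*Step 1: $\rho=0$.* Suppose that $\rho>0$. Choose $\nu$-rigid pairs $\xi$ with $h=h(\xi)>0$ and $h_-/h\to\rho$ as $\nu\to\infty$. Along a subsequence, every $h_w/h$ has a limit $g_w$. These limits satisfy (3), and rigidity gives $g_{w-}\le\rho g_w$.

If $g_{w-}=\rho g_w$, then (3) implies
$$g_{w+-}+g_{w--}\ge2g_{w-}=\rho\,(g_{w+}+g_{w-}).$$
So equality also holds for the words $w+$ and $w-$. It holds for the empty word, and hence for all words. Therefore
$$g_w=\rho^{a}(2-\rho)^{b}\quad\text{if $w$ has $a$ minus signs and $b$ plus signs.}\tag{4}$$

Fix $t\ge1$ and $r=2^t$. Take independent copies $(X_x,W_x)$ of $\xi$, indexed by $x\in\{0,1\}^r$. Let $\mathbf W$ list all the $W_x$, and set
$$U_i=\sum_{x:\,x_i=0}X_x,\qquad W^*=\Big(\mathbf W,\sum_xX_x\Big).$$
Let $E_i$ list the sums $X_x+X_{x'}$ over the edges $xx'$ of the cube in direction $i$. Then $(\mathbf W,E_i)$ determines $W^*$ and every $U_j$ with $j\ne i$. Moreover,
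$$H(U_i|W^*)=h_{+^{r-1}-},\qquad H(U_i|\mathbf W,E_i)=h_{-+^{r-1}}.$$
By the chain rule and (4), $\mathrm T(U_{[r]}|W^*)=o(h)$.

A sum of some of the $U_i$ is a linear combination of the $X_x$. Grouping equal coefficients expresses it through fewer than $p$ subset sums of the $X_x$. By independence, each of these has entropy at most $h_{+^r}$ given $\mathbf W$. Apply Lemma 2 with $M=p\,h_{+^r}$ and $\lambda=1/\lfloor\nu/2^r\rfloor$. For some $i$,
$$\mathrm R_\lambda(U_i|W^*)\le\big(\kappa p(2-\rho)^r/t+o(1)\big)h.$$

Let $\zeta=\xi^{-+^{r-2}}$, which is $(1/\lambda)$-rigid. We can write $U_i=Y_1+Y_2$ and $(\mathbf W,E_i)=(Z_1,Z_2)$, where $(Y_1,Z_1)$ and $(Y_2,Z_2)$ are independent copies of $\zeta$. Conditioning also on $Y_1$ and using Lemma 1(a,b) gives $\mathrm R_\lambda(Y_2|Z_2)\le\mathrm R_\lambda(U_i|W^*)$.

Generate from $(Y_2,Z_2)$ a cover $\Phi$ attaining $\mathrm R_\lambda(Y_2|Z_2)$, with direction $V$. Condition on $\Phi$, and apply Lemma 1(d) and then rigidity:
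$$\begin{aligned}h(\zeta^+)&\ge H(Y_1/V\,|\,Z_1,Z_2,\Phi)+H(Y_2|Z_2,\Phi)\\&\ge2h(\zeta)-\lambda\,\mathbb E\log|V|-I(Y_2;\Phi|Z_2).\end{aligned}$$
Thus $h(\zeta^-)\le\mathrm R_\lambda(Y_2|Z_2)$. Divide by $h$ and pass to the limit. By (4),
$$\rho^2(2-\rho)^{r-2}\le\kappa p(2-\rho)^r/t.$$
So $\rho^2\le4\kappa p/t$ for every $t$, a contradiction.

*Step 2: a subspace for two variables.* Fix $\nu$ with $\rho_\nu\le\eta/2$. Given independent $X,Y$, put $h'=H(X)+H(Y)$. Let $\xi$ equal $X$ or $Y$ according to a fair coin, with the coin as side information. For this pair, choose $V$ minimizing
$$\sum_{j\le\nu}H(\Sigma_j/V\,|\,W_{[j]})+\nu^{-1}\log|V|.$$
Comparison with the zero subspace gives $\log|V|\le\nu^3h'$. Comparison with the subspaces containing $V$ shows that the image $\bar\xi$ of $\xi$ in $G/V$ is $\nu$-rigid. Hence $h(\bar\xi^-)\le\eta h'/4$. The two coins in $\bar\xi^-$ differ with probability $1/2$, so
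$$H(X/V)+H(Y/V)-H((X+Y)/V)\le\eta h'/2.\tag{5}$$

*Step 3: a subspace for $X$ alone.* Let $V_X$ minimize $H(X/V)+\frac{\eta}{2\nu^3}\log|V|$. Then $\log|V_X|\le K\,H(X)$ with $K=2\nu^3/\eta$. Apply Step 2 to $\bar X=X/V_X$ and $\bar Y=Y/V_X$, obtaining a subspace $V$ of $G/V_X$. By minimality, $H(\bar X/V)\ge H(\bar X)-\eta h'/2$. Two applications of Lemma 1(d), followed by (5), give
$$\begin{aligned}H(X+Y)&\ge H(X|\bar X)+H(\bar Y\,|\,\bar Y/V)+H((\bar X+\bar Y)/V)\\&\ge H(X)+H(\bar Y)-\eta h'.\qquad∎\end{aligned}$$

### C. Dependent variables with a constant sum

**Theorem 1.** *There is $C_0=C_0(p)\ge1$ such that the following holds for every $G$ and every $m\ge1$. If $A_1,\dots,A_m$ are arbitrarily dependent, each has the law of $A$, and $W$ determines their sum, then*
$$\mathrm R_{1/m}(A)\le C_0\Big(H(A)-\frac1mH(A_{[m]}|W)\Big).$$

*Proof.* We take a nearly extremal tuple and show that it contains a shorter tuple with half the dependence per entry.

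*Step 0: an extremal tuple.* Call a tuple $B_{[\ell]}$ *closed* if its sum is constant. Write $\bar B$ for its entry at an independent, uniformly random position. Its *deficiency* is
$$\delta=H(\bar B)-\frac1\ell H(B_{[\ell]})=\frac1\ell\,\mathrm D_{\rm KL}\big(\mathrm P_{B_{[\ell]}}\,\big\|\,\mathrm P_{\bar B}^{\otimes\ell}\big).$$
By data processing, passing to a quotient does not increase the deficiency.

Among closed tuples with a given length, sum and law of $\bar B$, exactly one law maximizes the entropy, by strict concavity. Call it *regular*. By uniqueness, it is exchangeable. It also has the following property.

**(M)** *Given the sum of the entries in any index set, those entries are independent of the remaining ones.*

Indeed, making the two parts conditionally independent preserves the constraints and does not decrease the entropy.

A regular tuple has $H(B_{[\ell]})\le(\ell-1)H(\bar B)$. Hence every closed tuple satisfies
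$$\mathrm R_{1/\ell}(\bar B)\le H(\bar B)\le\ell\delta.\tag{6}$$
Fix $m_0$. Let $\Gamma\ge1$ be the least constant such that $\mathrm R_{1/\ell}(\bar B)\le\Gamma\delta$ for all closed tuples of length $\ell\le m_0$, in all $G$. It is finite by (6).

Suppose that $\ell\le m\le m_0$, that each of $B_1,\dots,B_\ell$ has the law of $A$, and that $W$ determines a subspace $V$ and the coset $(\sum_iB_i)/V$. Given $W$, the image of the tuple in $G/V$ is closed. Lemma 1(a,c) then gives
$$\mathrm R_{1/m}(A)\le I(\bar B;W)+\frac{\mathbb E\log|V|}m+\Gamma\Big(H(\bar B|W)-\frac1\ell H(B_{[\ell]}|W)\Big).\tag{7}$$
Since $\Gamma\ge1$, the case $\ell=m$, $V=\{0\}$ gives the theorem with constant $\Gamma$. It remains to bound $\Gamma$ independently of $m_0$.

Define the following constants, which depend only on $p$:
$$t=\lceil21\kappa p\,2^{58}\rceil,\quad r=2^t,\quad v=rt,\quad Q=2^{rv+2},\quad\eta=\frac1{3vQ},\quad K=K(p,\eta).$$
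Suppose, for a contradiction, that
$$\Gamma>C_0:=\max\{(K+1)/\eta,\ 2^{56}Q+1\}.$$
Choose a closed tuple $A_{[m]}$, with $m\le m_0$ and deficiency $\delta$, whose random entry $A$ satisfies
$$\mathrm R_{1/m}(A)>(\Gamma-1)\delta.\tag{8}$$
We may take it to be regular. By (6), $\delta>0$ and $m>2^{56}Q$.

Let $S_j=A_1+\dots+A_j$, let $d_j=I(A_j;A_{j+1},\dots,A_m)$, and let $\tau_j=d_1+\dots+d_j$. Exchangeability and the chain rule give $d_1\ge\dots\ge d_m=0$ and $\tau_m=m\delta$. By (M), an entry of a $j$-element index set has entropy $H(A)-d_j$ given the sum over that set and any entries outside it. Consequently $H(A_{[j]}|S_j)=jH(A)-\tau_j$. Using (M) again and the concavity of $\tau$, we get for $j\le2b\le m$
$$H(S_j|S_{2b})=\tau_j+\tau_{2b-j}-\tau_{2b}\le\Delta_b:=2\tau_b-\tau_{2b}\le m\delta.\tag{9}$$
In particular, $\Delta_b=H(S_b|S_{2b})$.

Let $J_b=2H(A_{[b]})-H(A_{[2b]})$ be the mutual information between two disjoint blocks of length $b$. Since $H(A_{[j]})/j$ is nonincreasing, summing over the powers of two $b\le m/2$ gives
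$$\sum_bJ_b/b\le2\delta.\tag{10}$$

*Step 1: small subspaces do not help.* Let $j<m$, and let $W$ be any variable jointly distributed with $S_j$ that determines a subspace $V$. We claim that
$$H(S_j\,|\,S_j/V,W)\le I(S_j;W)+\frac{m\delta+\mathbb E\log|V|}\Gamma.\tag{11}$$
Put $S=S_j$, and let $S'$ be a conditionally independent copy of $S$ given $(S/V,W)$. Using fresh randomness, draw $B_{[j]}$ from the law of $A_{[j]}$ given $S_j=S$. Independently, draw $B_{j+1},\dots,B_m$ from the law of $A_{j+1},\dots,A_m$ given $S_j=S'$.

Every $B_i$ has the law of $A$. The sum of the $B_i$ differs from the constant $S_m$ by $S-S'\in V$. The tuple determines $S$ and $S'$, so (M) gives
$$H(B_{[m]}|W)=H(S,S'|W)+H(A_{[m]})-H(S)=H(A_{[m]})+g,$$
where $g=H(S\,|\,S/V,W)-I(S;W)$. By (7), (8) and $\Gamma\ge1$,
$$(\Gamma-1)\delta<\frac{\mathbb E\log|V|}m+\Gamma\Big(\delta-\frac gm\Big).$$
This proves (11).

*Step 2: conditional entropies almost add.* This step is modelled on Zak's superadditivity of secant defects [20]. For powers of two $a\le b\le m/2$, split $[2b]$ into blocks of length $2a$. Let $Z$ list the block sums, and let $Y$ be the sum of all entries in the first halves of the blocks. Put $F_{a,b}=H(Y|Z)$. Then $F_{a,a}=\Delta_a$ and $F_{a,b}\le\Delta_b\le m\delta$.

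If $4b\le m$, define $(Y',Z')$ in the same way on the next $2b$ indices. By (M), $Y$ and $Y'$ are independent given $(Z,Z')$, with laws depending only on $Z$ and $Z'$, respectively. Let $V$ be the subspace that Lemma 3 assigns to the law of $Y'$ given $Z'$. Then $\mathbb E\log|V|\le Km\delta$, and
$$F_{a,2b}\ge2F_{a,b}-H(Y\,|\,Y/V,Z,Z')-2\eta m\delta.$$
The variable $Y$ has the law of $S_b$. Drop the conditioning on $Z$ and apply (11) with $W=Z'$. Since $I(Y;Z')\le J_{2b}$ and $(K+1)/\Gamma\le\eta$, we obtain
$$F_{a,2b}\ge2F_{a,b}-J_{2b}-3\eta m\delta.$$
Iterating, with $c$ ranging over powers of two, gives
$$\frac{F_{a,b}}b\ge\frac{\Delta_a}a-\sum_{a<c\le b}\frac{J_c}c-\frac{3\eta m\delta}a.\tag{12}$$

*Step 3: a scale at which a half-sum has a good cover.* Let $b_0$ be the largest power of two not exceeding $m/2$. Put $b_i=2^{-(r-1)i}b_0$ for $0\le i\le v$. Then $b_i\ge m/Q>2^{56}$.

For $i<v$, set $\iota_i=\Delta_{b_i}-F_{b_{i+1},b_i}\ge0$. Sum (12) over consecutive scales and use (9) and (10). For every $0\le j\le v$,
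$$\frac{\Delta_{b_j}}{b_j}+\sum_{i<j}\frac{\iota_i}{b_i}\le\frac{\Delta_{b_0}}{b_0}+2\delta+3\eta vQ\delta\le7\delta.$$
Hence, for some $i<v$, the lengths $b=b_i$ and $a=b_{i+1}$ satisfy
$$\Delta_b\le7b\delta,\qquad\Delta_b-F_{a,b}\le7b\delta/v.\tag{13}$$

Split $[2b]$ into $2^r$ blocks of length $a$, indexed by $x\in\{0,1\}^r$. Let $U_j$ be the sum of the entries in the blocks with $x_j=0$. Each pair $(U_j,S_{2b})$ has the law of $(S_b,S_{2b})$.

As in Lemma 3, the sums along the edges in direction $j$ determine $S_{2b}$ and all the other $U$'s. Given these sums, $U_j$ has entropy $F_{a,b}$. Thus
$$\mathrm T(U_{[r]}|S_{2b})\le r(\Delta_b-F_{a,b})\le7b\delta/t.$$
Every sum of some of the $U_j$ is determined by fewer than $p$ subset sums of $A_{[2b]}$. By (9) and (13), its entropy given $S_{2b}$ is at most $7pb\delta$. Lemma 2 with $\lambda=1/t$ yields
$$\mathrm R_{1/t}(S_b|S_{2b})\le21\kappa p\,b\delta/t\le2^{-58}b\delta.$$
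So there is a cover $\Phi$ of $S_b$, generated from $(S_b,S_{2b})$ and with direction $V$, such that
$$I(S_b;\Phi|S_{2b})\le2^{-58}b\delta,\qquad\mathbb E\log|V|\le tm\delta.\tag{14}$$

*Step 4: halving the deficiency.* For $\ell\le b$, let $\mu_\ell$ be the average of $d_{b+1},\dots,d_{b+\ell}$. Since the $d_j$ are nonincreasing,
$$\mu_\ell-\mu_b\le\tau_b/b-\mu_b=\Delta_b/b\le7\delta.$$
Hence some $\ell\in\{b/2,b/4,\dots,b/2^{56}\}$ has $\mu_\ell-\mu_{2\ell}\le\delta/8$.

Set $W_0=(S_{2b},A_{\ell+1},\dots,A_b)$. For $j\le\ell$, property (M) gives
$$H(A_j\,|\,W_0,A_{j+1},\dots,A_\ell)=H(A)-d_{b+j},\qquad H(A_j|W_0)=H(A)-d_{b+\ell}.$$
Therefore
$$H(A_1|W_0)-\frac1\ell H(A_{[\ell]}|W_0)=\mu_\ell-d_{b+\ell}\le2(\mu_\ell-\mu_{2\ell})\le\delta/4.$$

The variable $W=(W_0,\Phi)$ determines $V$ and $S_\ell/V$, and $A_{[\ell]}$ is exchangeable given $W$. By (14),
$$I(A_{[\ell]};\Phi|W_0)\le I(A_{[b]};\Phi|S_{2b})=I(S_b;\Phi|S_{2b})\le\ell\delta/4.$$
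It follows that
$$H(A_1|W_0)-\delta/2\le\frac1\ell H(A_{[\ell]}|W)\le H(A_1|W)\le H(A_1|W_0).$$
So for the tuple $A_{[\ell]}$, the last bracket in (7) is at most $\delta/2$. Also, $I(A_1;W)\le d_{b+\ell}+\delta/2\le(Q+\frac12)\delta$, because $d_{b+\ell}\le m\delta/b$. Now (7), (8) and (14) give
$$(\Gamma-1)\delta<\big(Q+\tfrac12+t\big)\delta+\Gamma\delta/2.$$
Thus $\Gamma<2Q+2t+3<C_0$, a contradiction. ∎

### D. The lower bound on the leakage

**Lemma 4.** *If $A=f(W,X)+g(W,Y)$, then for every integer $m\ge1$,*
$$\mathrm R_{1/m}(A)\le I(A;W)+C_0\Big(I(A;X|W)+I(A;Y|W)+\frac{2H(X|W)}m\Big).$$

*Proof.* By Lemma 1(c), it suffices to treat constant $W$. We use the standard entropy argument for counting walks. Let $X_1,Y_1,X_2,\dots,Y_m,X_{m+1}$ be the Markov chain in which every $(X_i,Y_i)$ and every $(X_{i+1},Y_i)$ has the law of $(X,Y)$. Set
$$A_i=f(X_i)+g(Y_i),\qquad A_i'=f(X_{i+1})+g(Y_i).$$
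All of these have the law of $A$. The chain rule and the Markov property give
$$H(A_{[m]},A'_{[m]})\ge mH(A|X)+mH(A|Y).$$
Since $\sum_i(A_i-A_i')=f(X_1)-f(X_{m+1})$, the variable $W'=(A'_{[m]},X_1,X_{m+1})$ determines $\sum_iA_i$. Its entropy is at most $mH(A)+2H(X)$, so
$$H(A_{[m]}|W')\ge mH(A)-m\big(I(A;X)+I(A;Y)\big)-2H(X).$$
Apply Theorem 1. ∎

The term $I(A;W)$ is not multiplied by $C_0$. When the coalitions are large, we can move almost all of the leakage into it.

**Theorem 2.** *There is $C=C(p)$ such that every $(n,k,z)$ scheme for $A$ with storage $\sigma$ and leakage $\varepsilon$ satisfies*
$$\mathrm L_A\big(C\,u\,2^u(k-z)\,\sigma\big)\le\Big(1+\frac Cu\Big)\varepsilon$$
*for every integer $u\ge1$ with $2^u(k-z)\le k$. In particular, $u=1$ is allowed whenever $k\le2z$.*

*Proof.* We use $\varepsilon$ only as an upper bound on the leakage, so we may assume $\varepsilon>0$ and then take a limit. We may also assume $\sigma>0$. Put $g=k-z$ and $B=u2^ug\sigma$.

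If $\varepsilon>B$, then $H(A)=I(A;X_{[k]})\le\varepsilon+g\sigma\le(1+1/u)\varepsilon$, and the cover $\{A\}$ suffices. Assume that $\varepsilon\le B$.

Let $e(j)$ be the average of $I(A;X_{\mathcal J})$ over the $j$-subsets $\mathcal J$ of $[k]$. It lies in $[0,\varepsilon]$ for $j\le z$. Hence some $i\in[u]$ satisfies
$$e(k-2^{i-1}g)-e(k-2^ig)\le\varepsilon/u.$$
Partition $[k]$ uniformly at random into sets of sizes $k-2^ig$, $2^{i-1}g$ and $2^{i-1}g$. Apply Lemma 4 with $W,X,Y$ equal to the shares of these sets, and average over the partition. With $m=\lceil B/\varepsilon\rceil$, we get
$$\mathrm R_{1/m}(A)\le\varepsilon+C_0\Big(\frac{2\varepsilon}u+\frac{2^ug\sigma}m\Big)\le\Big(1+\frac{3C_0}u\Big)\varepsilon.$$
An optimal cover therefore has $I(A;\Phi)\le(1+3C_0/u)\varepsilon$ and
$$\mathbb E\log|\Phi|\le(1+3C_0)m\varepsilon\le(2+6C_0)B.$$
Take $C=2+6C_0$. ∎

## IV. Subspace Secret Sharing Schemes

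We now turn a cover into a scheme, using ramp secret sharing [3] inside the flat.

### A. Construction of the shares

Fix a cover $\Phi$ that is a function of $A$. Fix a base point and a basis for each of its possible values. Let $d$ be the dimension of $\Phi$ over $\mathbb F_p$, and put
$$e=\max\big\{\lceil d/(k-z)\rceil,\ \lceil\log_p(n+1)\rceil\big\}.$$
Pack the $d$ coordinates of $A$ in $\Phi$, followed by zeros, linearly into $k-z$ elements of $\mathbb F_{p^e}$. Use them as the lowest coefficients of a polynomial $P$ of degree less than $k$. Draw its other $z$ coefficients independently and uniformly. Node $i$ stores
$$X_i=(\Phi,\ P(\alpha_i)),$$
where $\alpha_1,\dots,\alpha_n$ are fixed distinct nonzero elements of $\mathbb F_{p^e}$. This is the *subspace pad* of the cover.

### B. Analysis of the scheme

**Lemma 5.** *Let $1\le z<k\le n$, $D\ge0$ and $0<\gamma\le1$. Put $\Lambda=\mathrm L_A(D)+\log(\mathrm L_A(D)+1)+4$. Some subspace pad is an $(n,k,z)$ scheme with leakage at most $(1+\gamma)\Lambda$ and storage at most*
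$$(1+\gamma)\Lambda+\frac{2D}{\gamma(k-z)}+\log\big(p(n+1)\big).$$

*Proof.* Given $\Phi$, interpolation from $k$ evaluations and unpacking are $\mathbb F_p$-linear. Every node knows $\Phi$, so it can compute its own term, and one of the nodes adds the base point. Thus decoding is additive.

Given $A$, any $z$ evaluations are jointly uniform, because the random coefficients enter through an invertible scaled Vandermonde matrix. The leakage is therefore $H(\Phi)$. By the choice of $e$, the storage is at most
$$H(\Phi)+\frac{\mathbb E\log|\Phi|}{k-z}+\log\big(p(n+1)\big).$$

It remains to choose the cover. Apply Theorem B to $A$ and a cover attaining $\mathrm L_A(D)$. Each value $u$ of $U$ gives a cover that is a function of $A$. The average over $u$ of
$$\frac{H(\Phi|U=u)}\Lambda+\gamma\,\frac{\mathbb E[\log|\Phi|\mid U=u]}D$$
is at most $1+\gamma$, where we omit the second term if $D=0$. Some $u$ thus gives $H(\Phi)\le(1+\gamma)\Lambda$ and $\mathbb E\log|\Phi|\le2D/\gamma$. ∎

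We can now state the main result.

**Theorem 3.** *For every prime $p$ and every $\eta>0$, there are constants $C_1=C_1(p)$ and $C_2=C_2(p,\eta)$ with the following property. Let $A$ have any distribution over a finite field of characteristic $p$. Suppose that it has an additively decodable $(n,k,z)$ scheme with storage $\sigma$ and leakage $\varepsilon$.*

1. *If $k\le2z$, there is an $(n,k,z)$ subspace pad with leakage at most $C_1(\varepsilon+1)$ and storage at most $C_1(\sigma+\varepsilon+\log n)$.*
2. *If $z\ge(1-1/C_2)k$, there is an $(n,k,z)$ subspace pad with leakage at most $(1+\eta)\varepsilon+C_2$ and storage at most $C_2(\sigma+\varepsilon+\log n)$.*

*Proof.* For the first part, combine Theorem 2 with $u=1$ and Lemma 5 with $\gamma=1$.

For the second part, choose $\gamma\le1$ with $(1+\gamma)^3\le1+\eta$, and let $u=\lceil C/\gamma\rceil$. Taking $C_2\ge2^u$ makes Theorem 2 applicable. It gives $\mathrm L_A(D)\le(1+\gamma)\varepsilon$ for $D=Cu2^u(k-z)\sigma$. Since $\log(x+1)\le\gamma x+O_\gamma(1)$, Lemma 5 gives both bounds when $C_2$ is large enough. ∎

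The cover does not depend on the number of nodes. Applying Theorem 2 to two nodes and Lemma 5 to arbitrary parameters gives the following.

**Corollary 1.** *Suppose that $A$ has a $(2,2,1)$ scheme with storage $\sigma$ and leakage $\varepsilon$. Then, for all $1\le z<k\le n$, it has an $(n,k,z)$ scheme with leakage $O_p(\varepsilon+1)$ and storage*
$$O_p\Big(\frac\sigma{k-z}+\varepsilon+\log n\Big).$$

This applies to the two sparse shares of [5]. It replaces fractional repetition by a code in which only the label $\Phi$ is replicated. Its leakage bound is independent of the numbers of stragglers and colluding nodes.

**Remark 2** (The condition $k\le2z$ is needed). Let $A$ be uniform over the $N$ matrices with one entry equal to one and all others zero. A flat of dimension $d$ contains at most $d+1$ of them, so
$$\mathrm L_A(D)\ge\log\frac N{D+1}.$$
A subspace pad with storage $\sigma'$ has $\mathbb E\log|\Phi|\le(k-z)\sigma'$. It therefore leaks at least $\mathrm L_A((k-z)\sigma')$ bits.

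Now let $k>2z$ and $q>n$, and let $A=xy^{\mathsf T}$ be square, with unit vectors $x,y$. Share $x$ and $y$ with independent polynomials of degree $z$. By the standard multiplication property of Shamir's scheme, the products of the shares decode $A$ additively. This scheme has zero leakage and storage $2\sqrt N\log q$. For fixed $n$ and $q$, every subspace pad with storage $O(\sqrt N)$ leaks at least $\frac12\log N-O(1)$ bits.

**Remark 3** (The factor $1+\eta$ fails for two nodes). Take the same $A$ over $\mathbb F_2$. Let $R$ be independent of $A$, with i.i.d. entries equal to one with probability $N^{-1/2}$. Give $R$ and $A+R$ to two nodes in random order. The storage is $O(\sqrt N\log N)$. Each node leaks at most $\frac12I(A;A+R)\le\frac14\log N$ bits. By Remark 2, a subspace pad with comparable storage leaks at least $(\frac12-o(1))\log N$ bits.

### C. Two sources

*Sparse matrices:* Let the entries be i.i.d. and nonzero with probability $\alpha$, as in [5]. For $\alpha N\log q\le D\le N\log q$,
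$$\alpha N\log\frac N{\alpha N+D}\le\mathrm L_A(D)\le\alpha N\log\frac{\mathrm eN\log q}D.\tag{15}$$
For the upper bound, enlarge the support of $A$ by adding positions independently, so that each position is included with total probability $D/(N\log q)$. Take the coordinate subspace on the resulting set. A nonzero entry contributes divergence $\log\frac{N\log q}D$ to the mutual information, and a zero entry contributes at most $\log\frac1{1-\alpha}$.

For the lower bound, let $\Phi_j$ be the set of $j$-th entries of those matrices in $\Phi$ that agree with $A$ on the earlier entries. Then $\sum_j\log|\Phi_j|=\log|\Phi|$. The event $\Phi_j\ne\{0\}$ occurs whenever the $j$-th entry of $A$ is nonzero, and its probability is $\beta_j\le\alpha+\mathbb E\log|\Phi_j|$. The chain rule and independence give $I(A;\Phi)\ge\sum_j\alpha\log(1/\beta_j)$. Jensen's inequality completes the proof of (15).

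*Low-rank matrices:* Let $A=xy^{\mathsf T}$, with $x,y$ independent and uniform in $\mathbb F_2^r$. The Fourier coefficient of its law at a matrix $M$ is $2^{-\operatorname{rank}M}$, and at most $2^{2rj}$ matrices have rank $j$. So a sum of $2r$ independent copies of $A$ takes any given value with probability at most $(r+1)2^{-r^2}$. If all the copies lie in a flat $\phi$, their sum lies in its direction. Hence
$$\Pr(A\in\phi)^{2r}\le|\phi|\,(r+1)2^{-r^2}.$$
Since $I(A;\Phi)\ge\mathbb E\log(1/\mathrm P_A(\Phi))$, we get
$$\mathrm L_A(D)\ge\frac{r^2-D-\log(r+1)}{2r}.\tag{16}$$

Take $q=2$, $N=r^2$ and $\alpha=1/(r\log r)$, and fix $n,k,z$ with $k\le2z$. Both sources have entropy $\Theta(r)$. By (15) and Lemma 5, the sparse matrix can be stored with $o(N)$ bits per node while leaking a vanishing fraction of its entropy. By (16) and Theorem 2, every additively decodable scheme that stores the low-rank matrix with $o(N)$ bits per node leaks a constant fraction. Equally compressible data can thus have very different privacy costs.

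## V. Conclusion and Future Directions

We studied additively decodable private storage for an arbitrary distribution of the data. For $k\le2z$, every scheme can be replaced by one that reveals a flat and pads inside it. The loss consists of factors that depend only on the characteristic, a constant number of leaked bits, and $O(\varepsilon+\log n)$ further stored bits per node. The factor in the leakage can be brought arbitrarily close to one when $z/k$ is close enough to one.

The constants from our proof are far too large for practical use, and their best values remain open. We give no efficient algorithm for finding a good cover, and the resulting shares need not be sparse in the standard basis. It would also be useful to know whether the leakage factor tends to one for $k=2$, $z=1$ and growing $n$, and what should replace flats for integer or real data.
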